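\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Polynomial Adaptivity Gap for\\ $\varepsilon$-Best Arm Identification in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the separation between adaptive and non-adaptive sampling for $\varepsilon$-best arm identification in linear bandits. Maiti, Xu and Jamieson (2026) considered a union of $k$ orthogonal $d$-dimensional unit balls with $d\le k\le d^2$. They proved that non-adaptive algorithms need $\Omega\bigl(kd(d+\log(1/\delta))/\varepsilon^2\bigr)$ samples on this set, whereas $O\bigl(kd\log(k/\delta)/\varepsilon^2\bigr)$ adaptive samples suffice.

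We give a self-contained proof of this theorem in about two pages, for the same set and with explicit constants. Both terms of the lower bound follow from a single inequality, which compares a random instance with pure noise in symmetrized KL divergence. For the upper bound, we build a three-batch algorithm on a two-stage idea of Meisami (2026) and analyze all of it with one Gaussian tail bound.
\end{abstract}

\section{Introduction}
An experimenter who fixes every measurement in advance can run the measurements in parallel, but cannot follow a promising lead. How many extra samples this costs is a basic question of experimental design. Pure exploration in linear bandits is one of the simplest settings in which to ask it.

In this setting, a learner knows a compact arm set $\X$ that spans a Euclidean space, but does not know the reward vector $\theta$. Pulling $x_t\in\X$ returns $y_t=\ip{x_t}{\theta}+\eta_t$, where the $\eta_t$ are independent $\N(0,1)$ variables. An arm $\widehat x$ is \emph{$\varepsilon$-best} if $\ip{\widehat x}{\theta}\ge\max_{x\in\X}\ip{x}{\theta}-\varepsilon$. An algorithm is \emph{$(\varepsilon,\delta)$-PAC} if, for every $\theta$, it outputs such an arm with probability at least $1-\delta$. It is \emph{non-adaptive} if it chooses its pulls without looking at the rewards.

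For multi-armed bandits, adaptivity saves only a logarithmic factor \citep{even2002,mannor2004}. \citet{maiti2026} showed that the same holds for several other arm sets. Their main result (Theorem~7 there) is that on a union of orthogonal balls the saving is polynomial in the dimension. Although this set is easy to describe, the proof draws on John's theorem, a lower bound for interactive decision making, the Hanson--Wright inequality, random matrix bounds and the rounding of optimal designs. We therefore ask:
\begin{quote}
\emph{Can the polynomial separation be proved directly, at the same rates, from elementary facts about Gaussian variables and random signs?}
\end{quote}

\subsection{Notations}
Norms are Euclidean, logarithms are natural, and $\varepsilon\in(0,1]$. We split a vector in $\R^{kd}$ into $k$ \emph{blocks} of $d$ coordinates, and write $\theta=(\theta_1,\dots,\theta_k)$ and $r_i:=\|\theta_i\|$. The arm set of \citet{maiti2026} is
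\[
\X:=\{x\in\R^{kd}:\ \|x\|\le1\text{ and at most one block of $x$ is nonzero}\}.
\]
Its optimal value is $r_*:=\max_i r_i$. For a unit vector $u\in\R^d$, the arm ``$u$ in block $i$'' has mean reward $\ip{u}{\theta_i}$. When $v=0$, the expression $v/\|v\|$ stands for a fixed unit vector.

An algorithm has \emph{budget} $T$ if it never takes more than $T$ samples. By adding ignored pulls, we may assume that it takes exactly $T$. Algorithms may use a random seed $U$ that is independent of the noise. For a non-adaptive algorithm, $x_1,\dots,x_T$ are functions of $U$ alone, and $\widehat x$ is a function of $U$ and $y=(y_1,\dots,y_T)$. Finally, $\kl(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

\subsection{Our Contributions and Techniques}
We answer the question affirmatively. For all $k\ge d$ and $\delta\le1/4$, we prove that
\[
\frac{kd\,(d+\log(k/\delta))}{128\,\varepsilon^2}\ \text{ non-adaptive samples are necessary,}\qquad
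\frac{303\,kd\log(6k/\delta)}{\varepsilon^2}\ \text{ adaptive samples suffice.}
\]
This is the full separation theorem. The only tools are the three textbook lemmas in Appendix~\ref{app:lemmas}. Table~\ref{tab:comparison} lists the steps that they replace.

Our main contribution is the proof of the lower bound. The earlier proof obtains its two terms separately, each from a theorem about \emph{adaptive} algorithms. We obtain them together, by using non-adaptivity from the start. We hide a random sign vector in a random block, and run the algorithm either on its rewards or on pure noise. In the first experiment the algorithm fails with probability at most $\delta$. In the second it succeeds with probability at most $e^{-d/8}/k$. The symmetrized KL divergence between the experiments must pay for the logarithms of both small probabilities. For a non-adaptive design, this divergence is at most $4\varepsilon^2T/(kd)$, and the bound follows.

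For the upper bound we keep the plan of \citet{maiti2026}, which is to select a block and then learn it. To compare blocks we use an idea of \citet{meisami2026}: the data from a first batch determine the direction pulled in a second. Our contribution to this half is only the direct analysis. Each error made by the algorithm is, after scaling, a Gaussian vector with the same mean square. One union bound therefore controls the whole run, and the rest of the argument is deterministic.

\begin{table}[t]
\centering\small
\caption{Ingredients of the separation. Appendix letters refer to \citet{maiti2026}.}
\label{tab:comparison}
\medskip
\begin{tabular}{p{0.24\linewidth}p{0.46\linewidth}p{0.2\linewidth}}
\toprule
Step & Earlier proofs & This paper\\
\midrule
Lower bound, term $kd\log(1/\delta)/\varepsilon^2$ & John's theorem and two testing reductions (Appendix~B.2) & Inequality \eqref{eq:main}\\[3pt]
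Lower bound, term $kd^2/\varepsilon^2$ & Regret bound of \citet{chen2024}, conversion from PAC to regret, and truncation (Appendices~I and~J) & The same inequality\\[3pt]
Selecting a block & A norm estimation theorem, proved with three subroutines (Appendix~D) or in two stages \citep{meisami2026} & Inequality \eqref{eq:score} for a two-stage score\\[3pt]
Learning the block & The general fixed-design upper bound & Coordinate averages\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The theorem, the arm set and the select-then-learn strategy are due to \citet{maiti2026}. The closest later work is that of \citet{meisami2026}, who studies estimation of the optimal value and takes identification rates from earlier papers. Section~3.2 of that paper describes an optimal two-stage norm estimator whose second query direction is computed from first-stage data, and defers the details to an appendix. We have worked from that description. Our score should be presumed to coincide with Meisami's statistic, and we claim no novelty for it.

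Each direction of our divergence argument is a standard technique. Comparing with a law under which the output is independent of the parameter is Fano's method, in the form given by \citet{gerchinovitz2020}; \citet{chen2024} develop an interactive version. The opposite direction is the usual change of measure behind $\log(1/\delta)$ lower bounds \citep{kaufmann2016,garivier2019}. The sum of the two directions is the divergence of \citet{jeffreys1946}. What we observe is that one prior and one event serve both directions on $\X$.

Lower bounds for a single ball can also be proved by Assouad-type arguments \citep{shamir2015,lattimore2020,zhang2025}. These handle adaptive sampling, which the separation does not require. The Gaussian width bound of \citet[Theorem~3]{maiti2026} does exploit non-adaptivity, but its prior depends on the design, and it is stated for deterministic designs only. For quadratic rewards, a polynomial advantage of adaptivity was shown earlier by \citet{lattimore2021}.

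\section{Results on the Adaptivity Gap}
Section~\ref{sec:upper} gives the adaptive algorithm, and Section~\ref{sec:lower} gives the non-adaptive lower bound. Both hold for all positive integers $k$ and $d$. Section~\ref{sec:gap} combines them.

\subsection{Three-Batch Adaptive Algorithm}\label{sec:upper}
Suppose that $v_i$ estimates each coordinate of $\theta_i$ with independent errors of size $a$. As a vector, $v_i$ is off by about $a\sqrt d$. Yet $\ip{v_i}{\theta_i}$ differs from $r_i^2$ by only about $ar_i$, since just one direction of the error matters. This inner product can be measured by pulling the direction of $v_i$.

Accordingly, set $a:=\varepsilon/5$ and $n:=\lceil 4a^{-2}\log(6k/\delta)\rceil$, and run the following batches.
\begin{enumerate}
\item In every block $i$, pull each of the $d$ basis vectors $n$ times. Let $v_i\in\R^d$ be the vector of average rewards.
\item In every block $i$, pull $u_i:=v_i/\|v_i\|$ a total of $nd$ times. Let $m_i$ be the average reward, and give the block the score $s_i:=\|v_i\|\,m_i$.
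\item In a block $j$ of largest score, pull each basis vector $nd$ times. Let $w\in\R^d$ be the vector of average rewards, and output $w/\|w\|$ in block $j$.
\end{enumerate}

\noindent\textbf{Bounding the errors:} Consider the $3k+1$ quantities
\begin{equation}\label{eq:errors}
\frac{v_i-\theta_i}{\sqrt d},\qquad
\Bigl\langle v_i-\theta_i,\frac{\theta_i}{\|\theta_i\|}\Bigr\rangle,\qquad
\sqrt d\,\bigl(m_i-\ip{u_i}{\theta_i}\bigr)\qquad(1\le i\le k),\qquad\text{and}\qquad w-\theta_j .
\end{equation}
Each is a fixed linear function of the noise $(\eta_t)$, whatever $u_i$ and $j$ turn out to be. Each has law $\N(0,I_\ell/(n\ell))$, where $\ell\in\{1,d\}$ is its dimension. By Lemma~\ref{lem:tail}, the probability that any of them has norm above $a$ is at most
\[
(3k+1)\sqrt2\,e^{-na^2/4}\le 4k\sqrt2\cdot\frac{\delta}{6k}<\delta .
\]
Assume from now on that all of them have norm at most $a$.

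\medskip\noindent\textbf{Bounding the scores:} Since $\|v_i\|u_i=v_i$, we have
\[
s_i-r_i^2=\ip{v_i-\theta_i}{\theta_i}+\|v_i\|\bigl(m_i-\ip{u_i}{\theta_i}\bigr).
\]
The bounds on the first three quantities in \eqref{eq:errors} now give
\begin{equation}\label{eq:score}
|s_i-r_i^2|\le ar_i+(r_i+a\sqrt d)\frac{a}{\sqrt d}\le 2ar_i+a^2 .
\end{equation}

\noindent\textbf{Value of the output:} The score of block $j$ is at least that of an optimal block, so \eqref{eq:score} yields
\[
(r_*-r_j)(r_*+r_j)\le 2a(r_*+r_j)+2a^2 .
\]
This forces $r_*-r_j\le3a$. Indeed, the claim is trivial if $r_*+r_j\le2a$, and otherwise we divide by $r_*+r_j$. Using $\|w-\theta_j\|\le a$ twice, we conclude that
\[
\Bigl\langle\frac{w}{\|w\|},\theta_j\Bigr\rangle\ge\|w\|-a\ge r_j-2a\ge r_*-5a=r_*-\varepsilon .
\]
The three batches take $kdn$, $kdn$ and $d^2n$ samples. We have proved the following.\footnote{The proof also covers independent mean-zero $1$-subgaussian noise. Each coordinate in \eqref{eq:errors}, multiplied by $\sqrt{n\ell}$, is then $1$-subgaussian, which is all that Lemma~\ref{lem:tail} needs.}

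\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$, the algorithm above is $(\varepsilon,\delta)$-PAC on $\X$ and takes exactly $(2kd+d^2)\lceil100\,\varepsilon^{-2}\log(6k/\delta)\rceil$ samples.
\end{theorem}

\subsection{Lower Bound for Non-Adaptive Algorithms}\label{sec:lower}
We now show that fixing the pulls in advance is much more expensive, even if they are drawn at random.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/4]$. Every non-adaptive, possibly randomized, $(\varepsilon,\delta)$-PAC algorithm on $\X$ has budget
\[
T\ge\frac{kd\,\bigl(d+\log(k/\delta)\bigr)}{128\,\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Draw a uniform block $J$ and a uniform sign vector $\sigma\in\{-1,1\}^d$, independently of each other, the seed and the noise. Set $\theta_J:=2\varepsilon\sigma/\sqrt d$, and set all other blocks of $\theta$ to zero. Then
\[
r_*=2\varepsilon\qquad\text{and}\qquad\E[\theta\theta^\top]=\frac{4\varepsilon^2}{kd}I_{kd}.
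\]
Let $P$ be the law of $(\theta,U,y)$ when $y_t=\ip{x_t}{\theta}+\eta_t$, and let $Q$ be its law when $y_t=\eta_t$. The output is $\varepsilon$-best exactly on the event $G:=\{\ip{\widehat x}{\theta}\ge\varepsilon\}$. Write $p:=P(G)$ and $q:=Q(G)$.

The PAC property gives $p\ge1-\delta$. Under $Q$, the output is independent of $\theta$, so we may condition on it. Say that it is the vector $u$ in block $i$, with $\|u\|\le1$. Then $G$ requires both $J=i$ and $\ip{u}{\sigma}\ge\sqrt d/2$. The second condition has probability at most $1/2$ by symmetry, and at most $e^{-d/8}$ by Lemma~\ref{lem:hoeffding}. Hence $q\le1/2$ and $q\le e^{-d/8}/k$.

Because the algorithm is non-adaptive, the arms are functions of $U$, and so are independent of $\theta$. Given $(\theta,U)$, the two laws of $y$ are Gaussian with identity covariance, and their means are $(\ip{x_t}{\theta})_{t\le T}$ and $0$. By Lemma~\ref{lem:kl}(i) and (ii),
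\[
\KL(P\|Q)=\KL(Q\|P)=\frac12\sum_{t=1}^T\E\bigl[\ip{x_t}{\theta}^2\bigr]=\frac{2\varepsilon^2}{kd}\sum_{t=1}^T\E\|x_t\|^2\le\frac{2\varepsilon^2T}{kd}.
\]
Now apply Lemma~\ref{lem:kl}(iii) to $G$ in both directions and add. Since $p-q\ge1/4$, $p(1-q)\ge3/8$ and $(1-p)q\le\delta e^{-d/8}/k$, we obtain
\begin{equation}\label{eq:main}
\frac{4\varepsilon^2T}{kd}\ \ge\ \kl(p,q)+\kl(q,p)\ =\ (p-q)\log\frac{p(1-q)}{(1-p)q}\ \ge\ \frac14\Bigl(\frac d8+\log\frac{3k}{8\delta}\Bigr).
\end{equation}
(Both divergences are finite, so $p<1$ and $q>0$.) Finally, $3z/8\ge z^{1/8}$ for $z=k/\delta\ge4$, so the right-hand side is at least $(d+\log(k/\delta))/32$.
\end{proof}

\subsection{The Polynomial-Factor Separation}\label{sec:gap}
When $k\ge d$, we have $2kd+d^2\le3kd$. Since $\varepsilon\le1$, the algorithm of Theorem~\ref{thm:upper} then takes at most $303\,kd\log(6k/\delta)/\varepsilon^2$ samples. Together with Theorem~\ref{thm:lower}, this gives the main theorem.

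\begin{theorem}[{\citealp[Theorem~7]{maiti2026}}]\label{thm:gap}
Let $k\ge d\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. On the set $\X\subset\R^{kd}$, every non-adaptive $(\varepsilon,\delta)$-PAC algorithm needs
\[
\Omega\Bigl(\frac{kd\log(1/\delta)}{\varepsilon^2}+\frac{kd^2}{\varepsilon^2}\Bigr)
\]
samples, and some adaptive $(\varepsilon,\delta)$-PAC algorithm takes only
\[
O\Bigl(\frac{kd\log(1/\delta)}{\varepsilon^2}+\frac{kd\log k}{\varepsilon^2}\Bigr).
\]
The implied constants are absolute. In particular, for $d\le k\le d^2$ and constant $\delta$, adaptivity saves a factor of $\Omega(d/\log(2d))$.
\end{theorem}

The condition $\delta\le1/4$ loses nothing relative to the original statement. That statement concerns algorithms whose budget has the form $(H_1\log(1/\delta)+H_2)/\varepsilon^2$ for all $\delta\in(0,1)$, with $0<H_1\le H_2$. For a non-adaptive algorithm of this form, Theorem~\ref{thm:lower} gives $H_1\ge kd/128$ as $\delta\to0$, and $(1+\log4)H_2\ge kd^2/128$ at $\delta=1/4$. Our adaptive algorithm has a budget of this form, with $H_1=303\,kd$ and $H_2=303\,kd\log(6k)$.

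\section{A Consequence for $\ell_2$-Norm Estimation}
The proof above did not invoke the norm estimation theorem of \citet[Theorem~8]{maiti2026}, but it contains a proof of that theorem. Take $k=1$ and $r:=\|\theta\|$. Run only the first two batches, and return $\widehat r:=\sqrt{\max\{s_1,0\}}$. With probability at least $1-\delta$, inequality \eqref{eq:score} holds, and hence
\[
|\widehat r-r|\,(\widehat r+r)\le|s_1-r^2|\le2ar+a^2 .
\]
It follows that $|\widehat r-r|\le3a<\varepsilon$: this is trivial if $\widehat r+r\le a$, and otherwise we divide by $\widehat r+r$. We thus recover the theorem in the form given by \citet{meisami2026}, with two stages and no private randomness.

\begin{theorem}
For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, two batches of $d\lceil100\,\varepsilon^{-2}\log(6/\delta)\rceil$ pulls each from the unit ball of $\R^d$ suffice to estimate $\|\theta\|$ within $\varepsilon$ with probability at least $1-\delta$, for every $\theta\in\R^d$.
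\end{theorem}

\section{Conclusion and Future Works}
We have reduced the polynomial adaptivity gap to two inequalities, \eqref{eq:score} and \eqref{eq:main}. Both use the geometry of the union of balls, and we have not reproved the results of \citet{maiti2026} for other arm sets.

Two questions seem natural. Can the rate of Theorem~\ref{thm:upper} be attained with two batches in place of three? And can a prior chosen independently of the design, as in Theorem~\ref{thm:lower}, extend the Gaussian width lower bound to randomized designs on every arm set?

\appendix
\section{Technical Lemmas}\label{app:lemmas}
All three lemmas are standard.

\begin{lemma}[Gaussian tail]\label{lem:tail}
If $Z\sim\N(0,I_\ell/(n\ell))$ and $a>0$, then $\Pr(\|Z\|>a)\le\sqrt2\,e^{-na^2/4}$. The same holds for any random vector $Z\in\R^\ell$ such that each coordinate of $\sqrt{n\ell}\,Z$ is $1$-subgaussian.
\end{lemma}
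\begin{proof}
Put $\xi:=\sqrt{n\ell}\,Z$. By convexity of the exponential,
\[
\E e^{n\|Z\|^2/4}=\E\exp\Bigl(\frac1\ell\sum_{c=1}^\ell\frac{\xi_c^2}{4}\Bigr)\le\frac1\ell\sum_{c=1}^\ell\E e^{\xi_c^2/4}\le\sqrt2,
\]
and Markov's inequality gives the claim. The last step is an equality for Gaussian coordinates. For subgaussian ones, take an independent $g\sim\N(0,1)$ and note that $\E e^{\xi_c^2/4}=\E e^{\xi_cg/\sqrt2}\le\E e^{g^2/4}=\sqrt2$.
\end{proof}

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeffding}
If $\sigma$ is uniform on $\{-1,1\}^d$, $\|u\|\le1$ and $t\ge0$, then $\Pr(\ip{u}{\sigma}\ge t)\le e^{-t^2/2}$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to $e^{t\ip{u}{\sigma}}$, whose mean is $\prod_c\cosh(tu_c)\le e^{t^2/2}$.
\end{proof}

\begin{lemma}[{KL divergence; see \citealp[Chapter~14]{lattimore2020}}]\label{lem:kl}
The following hold.
\begin{enumerate}
\item[(i)] $\KL\bigl(\N(\mu,I)\,\|\,\N(\mu',I)\bigr)=\|\mu-\mu'\|^2/2$.
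\item[(ii)] If two laws of a pair $(V,y)$ give $V$ the same marginal, then their divergence is the mean over $V$ of the divergence between the conditional laws of $y$.
\item[(iii)] For any probability measures $P,Q$ and any event $G$, $\KL(P\|Q)\ge\kl(P(G),Q(G))$.
\end{enumerate}
\end{lemma}

\end{document}
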